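# COMMON FUNCTIONAL PRINCIPAL COMPONENTS OF IMPLIED VOLATILITY IN CONTINUOUS ARBITRAGE-FREE MARKETS

Claude

*Autonomous unpublished manuscript*

Functional principal component analysis suggests that log implied volatility is driven by a few eigenfunctions common to all maturities. We ask whether such a model can be free of arbitrage when prices are continuous Itô processes and the spot volatility does not vanish. For a truncated Karhunen–Loève expansion the answer is negative, whatever the number and form of the smooth factor functions, unless the curve diffuses only through an additive constant. The answer changes if the factor structure is imposed on the shocks alone. We construct arbitrage-free markets whose shocks have prescribed common eigenfunctions on a window of moneyness and positive maturities. The eigenfunctions are assumed holomorphic near the complex square which has the log-moneyness interval as a diagonal. The cumulated shocks must be small, and the model is followed until the stock leaves a band. The horizon is arbitrary for a flat initial surface and short for other holomorphic surfaces. For a flat initial surface, bounded nondegenerate volatilities and shocks uncorrelated with the stock, holomorphy in the open square is also necessary.

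**1. Introduction.** Functional principal component analysis replaces a random curve by a short vector of loadings. One of its main uses in finance is the analysis of implied volatility (IV); see Cont and da Fonseca (2002) and Fengler, Härdle and Villa (2003). This application motivated the two sample theory of Benko, Härdle and Kneip (2009). In their data, three components account for at least 98% of the variation of log-IV returns, and equality of the eigenspaces of two maturities is not rejected. They propose the resulting common factor model as a basis for Monte Carlo pricing and hedging.

Let $Y_t(x,\tau)$ be the log-IV at time $t$, log-moneyness $x$ and time to maturity $\tau$. After cumulating returns and passing to continuous time, the model reads

$$Y_t(x,\tau)=m(t,x,\tau)+\sum_{r=1}^L\beta_{rt}(\tau)\gamma_r(x),\qquad x\in I,\ \tau\in J,\tag{1}$$

with nonrandom $m$ and $\gamma_r$. A pricing model has to be free of arbitrage. In this paper we study which factor functions $\gamma=(\gamma_1,\dots,\gamma_L)^\top$ are compatible with this requirement.

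For yield curves, such consistency questions were introduced by Björk and Christensen (1999) and Filipović (1999). For IV, the drift restriction goes back to Schönbucher (1999), among others. The known impossibility results concern particular shapes, such as parallel shifts [Rogers and Tehranchi (2010)] or symmetric SSVI smiles [El Amrani, Jacquier and Martini (2021)]. Barski and Wiśniewolski (2026) study static arbitrage in factor models for log-IV. Cohen, Reisinger and Wang (2021) use linear factor models for call prices and observe that the drift restriction is overdetermined.

Existence results are known in other coordinates. Schweizer and Wissel (2008a, 2008b) treat one strike or one maturity. Carmona and Nadtochiy (2009) derive the restrictions on dynamic local volatility. Carmona and Nadtochiy (2012) and Kallsen and Krühner (2015) construct whole surfaces from Lévy characteristics. We know of no earlier impossibility theorem for arbitrary factor functions, and of no existence theorem prescribing the shocks of IV itself on a continuum of strikes and maturities.

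In Section 2 we show that, with continuous Itô prices, (1) leaves only countably many possible shapes for the curve at almost every time. Slope and curvature therefore cannot diffuse. No Markov property or distributional assumption is needed, and the window $I\times J$ may be arbitrarily small.

Section 3 imposes the common components on the martingale part only. The drift restriction then becomes a nonlinear heat equation with the ill-posed sign. We solve it for holomorphic $\gamma$ and small cumulated shocks, until the stock leaves a band. We then embed the solution in a market which prices every call, up to expiry, as a conditional expectation. A converse theorem identifies the required domain of holomorphy exactly in the uncorrelated case. Section 4 discusses the consequences for IV analysis and the limits of the results. Proofs are given in the Appendix.

Two tools come from other fields. Section 2 rests on the functional Schanuel theorem of Ax (1971). The square in Section 3 is familiar from the reachable states of the boundary controlled heat equation [Martin, Rosier and Rouchon (2016), Dardé and Ervedoza (2018)]. Our Lemma 2 is a version of the Wick rotation of Strohmaier and Waters (2022). Deterministic semilinear control problems in holomorphic spaces are treated by Laurent and Rosier (2020) and Ervedoza and Tendani-Soler (2025).

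**2. Finite Karhunen–Loève expansions.** Interest rates and dividends are zero, and filtrations satisfy the usual conditions. Let $S_t=e^{X_t}$ be the stock price, and let $C_t(k,T)$ be the price of the call with strike $e^k$ and expiry $T$. Put

$$b(x,\tau,y)=\Phi(d_+)-e^x\Phi(d_-),\qquad d_\pm=-\frac x\varsigma\pm\frac\varsigma2,\qquad \varsigma=e^y\sqrt\tau .$$

The log-IV curve $Y^T_t$ of expiry $T$ is defined by

$$C_t(X_t+x,T)=S_t\,b(x,T-t,Y_t^T(x)),$$

so that $Y_t(x,\tau)=Y_t^{t+\tau}(x)$. It is taken to be finite and continuous wherever it is considered. Throughout, $I$ is a compact interval of positive length and $J=[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1$. Primes denote derivatives in $x$.

ASSUMPTION 1. There are a measure $Q$, equivalent to the statistical measure, and a $Q$-Brownian motion $W$ of finite or countable dimension, such that $S$ and all $C(k,T)$ are driftless Itô processes driven by $W$. Moreover, $dS_t=S_t\,v_t\cdot dW_t$, where a.s. $v_t\ne0$ for almost all $t$.

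This covers the usual local, stochastic, rough and path-dependent volatility models.

2.1. *The drift condition.* Call a random field with

$$dY_t(x)=\alpha_t(x)\,dt+\eta_t(x)\cdot dW_t$$

*regular* if $Y,Y',Y''$ are continuous in $(t,x)$, the functions $\alpha,\eta,\eta'$ are continuous in $x$, and $\sup_x(|\alpha_t|+|\eta_t|^2+|\eta_t'|^2)$ is a.s. integrable in $t$. With $\tau=T-t$ and $\xi=\eta-Y'v$, define

$$G=\frac{1-e^{-2Y}|v+x\xi|^2}{2\tau}+v\cdot\Big(\eta'-\frac\eta2\Big)-\Big(\frac12-\frac{\tau e^{2Y}}8\Big)|\xi|^2 .\tag{2}$$

The following lemma is the known drift restriction, written in our coordinates.

LEMMA 1. *Let $dS=Sv\cdot dW$ and let $Y$ be regular. While $k-X_t$ is interior to $I$, the process $S_tb(k-X_t,T-t,Y_t(k-X_t))$ has drift $S_tb_y\Psi_t(k-X_t)$, where $\Psi=\alpha+\frac12|v|^2Y''-G$.*

Note that $b_y>0$. Using rational $k$ and continuity in $x$, we see that under Assumption 1 a regular log-IV field satisfies, a.s. for almost all $t$,

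$$\alpha_t=-\tfrac12|v_t|^2\,Y_t''+G\qquad\text{on } I.\tag{3}$$

2.2. *An impossibility theorem.* We fix one expiry and allow the factor functions to depend on time. This includes eigenfunctions which vary smoothly with maturity.

THEOREM 1. *Suppose that Assumption 1 holds. Let $H<T$, and let $\zeta\le H$ be a stopping time. Let $m,\gamma_1,\dots,\gamma_L\in C^{1,2}([0,H]\times I)$ be nonrandom, with $\gamma_1(t,\cdot),\dots,\gamma_L(t,\cdot)$ linearly independent for each $t$. Assume that a.s.*

$$Y_t^T(x)=m(t,x)+\beta_t^\top\gamma(t,x),\qquad x\in I,\ 0\le t\le\zeta.\tag{4}$$

*Then the following hold.*

(i) *There are nonrandom countable sets $\mathcal S_t\subset C(I)$ such that, for almost every $t$ and a.s. on $\{t<\zeta\}$, the curve $Y_t^T$ differs from an element of $\mathcal S_t$ by a constant.*

(ii) *For all $x_1,x_2\in I$, the process $Y^T(x_1)-Y^T(x_2)$ has zero quadratic variation on $[0,\zeta]$.*

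Nothing is assumed about $\mathcal F_0$, so the time origin is arbitrary.

COROLLARY 1. *Suppose that Assumption 1 holds.*

(i) *Let (1) hold for $t\le H$, with $m$ of class $C^2$ and $L\ge2$ linearly independent functions $\gamma_r\in C^2(I)$. Then, for every $T$ and almost every $t\le H$ with $T-t\in J$, the law of $\beta_t(T-t)$ is singular with respect to Lebesgue measure.*

(ii) *Let $H<T$. Suppose that $Y_t^T$, $0<t<H$, has mean and covariance functions which are $C^2$ in all variables. Suppose also that, for almost every $t$, some difference $Y^T_t(x_1)-Y_t^T(x_2)$ has a nondiscrete law. Then the covariance operator of $Y^T_t$ has infinite rank for all $t$ in a dense $G_\delta$ subset of $(0,H)$.*

REMARK. The obstruction involves only finitely many options at a time. Suppose that (4) is postulated for Itô processes $S$ and $\beta$ with $v\neq0$, without assuming a martingale measure. By the computation behind Lemma 1, a suitably scaled call, hedged with the stock, gains $\Psi^0_t(x)\,dt+\gamma(t,x)^\top d\beta_t$. Here $\Psi^0$ is $\Psi$ with the drift of $\beta$ set to zero. The proof of Theorem 1 shows that $\Psi_t^0$ lies outside the span of the $\gamma_r$ unless the shape of the curve belongs to $\mathcal S_t$. At any other instant, some portfolio of the stock and $L+1$ calls has zero volatility and positive drift.

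**3. Common principal components of the shocks.** We now leave the drift free and consider

$$dY^T_t(x)=\alpha_t^T(x)\,dt+\gamma(x)^\top\Lambda(T-t)\,dN_t,\qquad x\in I,\ T-t\in J,\ t\le\zeta.\tag{5}$$

In this section initial prices are nonrandom, $X_0=0$, and

$$\zeta=H\wedge\inf\{t:|X_t|\ge\delta\}.\tag{6}$$

ASSUMPTION 2. $W=(W^1,\dots,W^d)$ is a $Q$-Brownian motion. The $L\times L$ matrix function $\Lambda$ is $C^3$ on $\mathbb R$, and $N_t=\int_0^t\Theta_s\,dW_s$ for a progressively measurable $L\times d$ matrix process $\Theta$.

The size of the shocks is measured by

$$\|N\|_H=\operatorname*{ess\,sup}\Big\{\sup_{t\le H}|N_t|+\Big(\int_0^H|\Theta_t|^6dt\Big)^{1/6}\Big\}.$$

If $\Theta$ is bounded, stopping $N$ at a suitable positive stopping time makes $\|N\|_H$ as small as desired.

In the main example the $\gamma_r$ are orthonormal, $\Lambda(\tau)=\operatorname{diag}(\lambda_r(\tau)^{1/2})$, and $N$ is a stopped standard Brownian motion with any correlations with $W^1$. Until stopping, the instantaneous covariance function at maturity $\tau$ is then $\sum_r\lambda_r(\tau)\gamma_r(x_1)\gamma_r(x_2)$. This is the common functional principal components model.

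3.1. *Existence.* Write $I_\delta=I+[-\delta,\delta]$ and

$$\Diamond_c(I)=\{z\in\mathbb C:\ \operatorname{Re}z\in I,\ |\operatorname{Im}z|<c\operatorname{dist}(\operatorname{Re}z,\partial I)\}.$$

Thus $\Diamond_1(I)$ is the open square with diagonal $I$. A *local variance* is a function $\ell(k,T)$ on $\mathbb R\times[0,\infty)$ which is bounded, bounded away from zero, and uniformly Hölder continuous with exponents $1/2$ in $k$ and $1/4$ in $T$. It defines the model $dS_t=S_t\,\ell(X_t,t)^{1/2}dW^1_t$.

We say that (5) is *realized* if there is a positive continuous martingale $S$ with the following properties:

- $dS_t=S_t\sqrt{a_t}\,dW_t^1$, where $a_t$ lies between two positive constants.
- The prices $C_t(k,T)=\mathrm E_Q[(S_T-e^k)^+\mid\mathcal F_t]$ satisfy Assumption 1, and their log-IV fields are regular on the window and obey (5).
- For $(x,\tau)\in I\times J$, the process $Y_t(x,\tau)-\gamma(x)^\top\Lambda(\tau)N_t$ is absolutely continuous on $[0,\zeta]$.

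THEOREM 2. *Under Assumption 2 the following hold.*

(i) *Let $\sigma_0,H,\delta>0$ be arbitrary, and let $\gamma$ extend holomorphically to a neighborhood of the closure of $\Diamond_1(I_{2\delta})$. Then there is an $\varepsilon>0$ such that (5) is realized for every $N$ with $\|N\|_H\le\varepsilon$. All initial IVs equal $\sigma_0$, and $\sigma_0^2/2\le a_t\le2\sigma_0^2$.*

(ii) *Let $C_0$ be the call surface of a local variance $\ell_0$. Suppose that $\gamma$ and the curves $Y_0^T$, for $T$ near $J$, extend to bounded holomorphic functions on a fixed neighborhood of the closure of $\Diamond_1(I)$. Suppose also that $T\mapsto Y_0^T$ is $C^2$ in the supremum norm on this neighborhood. Then there are $H,\delta,\varepsilon>0$ such that (5) is realized, with initial prices $C_0$, for every $N$ with $\|N\|_H\le\varepsilon$.*

In (i) the horizon may exceed every maturity in $J$. Options then enter the window, cross it and expire while (5) is in force.

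3.2. *Necessity of holomorphy.* Consider one expiry $T>H$ and a regular log-IV field with

$$dY_t^T(x)=\alpha_t(x)\,dt+\gamma(x)^\top\Sigma_t\,dW_t,\qquad x\in I,\ t\le\zeta,\tag{7}$$

where $\gamma\in C^1(I)$ and $\zeta$ is given by (6). Write $v=v^\parallel+v^\perp$, where $v_t^\parallel$ is the projection of $v_t$ on the row space of $\Sigma_t$. The ratio $|v^\parallel|/|v|$ is the multiple correlation between the stock and the loadings.

THEOREM 3. *Suppose that Assumption 1 and (7) hold. Let $|\Sigma_t|$, $|v_t|$ and $1/|v_t|$ be bounded by a constant, and let $|v^\parallel_t|\le\rho|v_t|$ for a constant $\rho<1$. Assume that a.s. $\Sigma_t$ has rank $L$ for all sufficiently small $t>0$. Then $\gamma$ is real analytic in the interior of $I$. If $Y_0^T$ extends holomorphically to $\Diamond_{\sqrt{1-\rho^2}}(I)$, then so does $\gamma$.*

Call $\gamma$ *admissible* on an interval if, for all $J,W,\Lambda,\sigma_0,H$, the conclusion of Theorem 2(i) holds on this interval for some $\delta,\varepsilon>0$.

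COROLLARY 2. *A function $\gamma\in C^1(I)$ is admissible on every compact subinterval of the interior of $I$ if and only if it extends holomorphically to the square $\Diamond_1(I)$.*

**4. Consequences for implied volatility analysis.** By Corollary 1, a three-factor model (1) with nondegenerate Gaussian loadings contradicts Assumption 1. Adding factors or changing to another loading density does not help.

This is compatible with a high proportion of explained variance. In the markets of Theorem 2 with bounded $\Theta$, the proof gives a bounded drift on the window. A return over a period of length $h$, stopped at $\zeta$, thus lies within $O(h)$ of the span of $\gamma$. The eigenvalues beyond the $L$th sum to $O(h^2)$, while Brownian shocks contribute variance of order $h$. Truncation therefore discards little variance, but by Theorem 1 the discarded part is needed to exclude arbitrage.

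Theorem 2 indicates a repair. Approximate the estimated eigenfunctions by polynomials in $x$ or $e^x$, and add the drift defined by (9) below. Such functions are entire, so $\delta$ can be arbitrarily large. If $N$ is a sufficiently small multiple of a Brownian motion, no stopping occurs before $H$ with probability arbitrarily close to one.

Ordinary Markov models cannot replace this construction. Suppose that $Y^T_t(x)=\phi(t,Z_t,x)$, with $\phi$ smooth and $Z$ a nondegenerate diffusion having full support in a connected open set. Then (7) forces every $\partial_{z_i}\phi$ into the span of $\gamma$. Hence (4) holds and Theorem 1 applies.

Several questions remain open. We do not treat jumps, or models imposed only at isolated dates or maturities. Theorem 1 does not decide whether a single constant factor can diffuse. Theorem 2 gives neither uniqueness nor a stationary model. For $\rho>0$ there is a gap between the necessary rhombus and the sufficient square.

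## APPENDIX: MATHEMATICAL PROOFS

The letter $K$ denotes nonrandom constants whose value may change. We write $a_t=|v_t|^2$ and $V_t=\int_0^ta_s\,ds$.

PROOF OF LEMMA 1. Since $dX=-\frac12a\,dt+v\cdot dW$, the Itô–Wentzell formula gives, for $y_t=Y_t(k-X_t)$,

$$dy=\{\alpha+\tfrac12a(Y'+Y'')-v\cdot\eta'\}\,dt+\xi\cdot dW .$$

Regard the price as a function $C(t,S,y)$. Then $C_y=S\varsigma\varphi(d_+)$, where $\varphi$ is the standard normal density, and

$$\frac{\partial_tC}{C_y}=-\frac1{2\tau},\qquad\frac{S^2C_{SS}}{C_y}=\frac1{\varsigma^2},\qquad\frac{SC_{Sy}}{C_y}=\frac x{\varsigma^2}+\frac12,\qquad\frac{C_{yy}}{C_y}=1+\frac{x^2}{\varsigma^2}-\frac{\varsigma^2}4 .$$

Apply Itô's formula and use $aY'+v\cdot\xi=v\cdot\eta$. □

PROOF OF THEOREM 1. We use two published results. First, the zero set of a real analytic function on an open subset of $\mathbb R^n$ is a countable union of connected analytic submanifolds [Bierstone and Milman (1988), Section 2]. Second, if power series $y_1,\dots,y_n\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then the field

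$$\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$$

has transcendence degree at least $n+1$ over $\mathbb C$ [Ax (1971)].

*Step 1: the loadings are Itô processes.* By linear independence and compactness, there are $\epsilon>0$ and finitely many tuples $(x_1,\dots,x_L)$ of interior points with the following property. For each $t_0$, one of these tuples makes the matrix $(\gamma_r(t,u_j))_{r,j}$ invertible whenever $|t-t_0|\le\epsilon$ and $|u_j-x_j|\le2\epsilon$.

At a stopping time $t_0$, choose rational $k_j$ within $\epsilon$ of $X_{t_0}+x_j$. Until $t$ or $X_t$ has moved by $\epsilon$, (4) expresses $\beta_t$ as a $C^{1,2}$ function of $t$ and $(X_t,C_t(k_1,T),\dots,C_t(k_L,T))$. On each path, finitely many such steps exhaust $[0,\zeta]$. Hence $d\beta=\mu\,dt+\Sigma\,dW$ there. The field is regular, with

$$\alpha=\partial_tm+\beta^\top\partial_t\gamma+\mu^\top\gamma,\qquad\eta=\Sigma^\top\gamma .$$

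*Step 2: an analytic set.* Fix $t$ and suppress it. Only inner products of $v$ and the rows of $\Sigma$ enter (3), so these may be regarded as vectors in $\mathbb R^{L+1}$. Collect $(\beta,\mu,v,\Sigma)$ in a vector $\pi\in\mathbb R^n$. Multiplying $\Psi=0$ by $2\tau e^{2Y}$ gives

$$A_0(x,\pi)+A_1(x,\pi)e^{2\beta^\top\gamma(x)}+A_2(x,\pi)e^{4\beta^\top\gamma(x)}=0,\qquad x\in I.\tag{8}$$

The $A_i$ are nonrandom polynomials in $\pi$, with coefficients continuous in $x$. In particular,

$$A_0=|v+x\xi|^2,\qquad A_2=-\tfrac14\tau^2e^{2\cdot 2m}|\xi|^2 .$$

If $v\ne0$, then $A_0$ and $A_2$ have no common zero. Let $\mathcal A$ be the set of all $\pi$ with $v\ne0$ which satisfy (8). It is the zero set of an analytic function, namely the integral over $I$ of the square of the left side.

*Step 3: the shape is constant along $\mathcal A$.* Let $s\mapsto\pi(s)$ be an analytic arc in $\mathcal A$, and let $\dot\beta$ be the derivative of its $\beta$-component at $s=0$. We claim that $\dot\beta^\top\gamma(x)$ does not depend on $x$.

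Otherwise its range contains an interval. We can then choose $x_1,\dots,x_n$ such that the numbers $\dot\beta^\top\gamma(x_j)$ are linearly independent over $\mathbb Q$. The series

$$y_j(s)=2\{\beta(s)-\beta(0)\}^\top\gamma(x_j)$$

are then also linearly independent over $\mathbb Q$. They belong to the field $\mathbb F=\mathbb C(\pi_1(s),\dots,\pi_n(s))$, whose transcendence degree is at most $n$. By (8), each $e^{y_j}$ is a root of a nonzero polynomial over $\mathbb F$. This contradicts Ax's theorem and proves the claim.

It follows that $\beta^\top\gamma$ is constant, modulo constant functions, on each connected analytic submanifold of $\mathcal A$. Thus $m+\beta^\top\gamma$ takes only countably many values on $\mathcal A$ modulo constants. Let $\mathcal S_t$ be a set of representatives. Assertion (i) follows from (3) and Fubini's theorem.

*Step 4: quadratic variation.* Let $Z$ be $Y^T(x_1)-Y^T(x_2)$ stopped at $\zeta$, and write $d\langle Z\rangle=u_t\,dt$. Take an independent copy $(\tilde Z,\tilde u)$ on the product space. The occupation time formula for $Z-\tilde Z$ gives

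$$\int_0^H1\{Z_t=\tilde Z_t\}(u_t+\tilde u_t)\,dt=0\qquad\text{a.s.}$$

Hence, for almost every $t$ and all $z\in\mathbb R$,

$$Q(Z_t=z,\ u_t>0)^2\le(Q\otimes Q)(Z_t=\tilde Z_t,\ u_t>0)=0 .$$

Summing over the countably many values allowed by (i) gives $u_t=0$ a.s. □

PROOF OF COROLLARY 1. In (i), Theorem 1 confines $\beta_t(T-t)$ to a countable union of lines, which is a null set for $L\ge2$.

For (ii), let $\sigma_t$ be the covariance function. The set of $t$ where its rank is at most $L$ is closed. Suppose it contains an interval. On a subinterval the rank is then constant, and the range has a basis $\gamma_r(t,\cdot)=\sigma_t(\cdot,x_r)$ with fixed points $x_r$. Thus (4) holds a.s. for each such $t$, and by continuity for all of them simultaneously. This contradicts Theorem 1(i). The set is therefore nowhere dense, and Baire's theorem completes the proof. □

Theorem 2 needs two lemmas. Let $U$ be a rhombus $\Diamond_c$ over some interval, with $c>1$, and let $w_-,w_+$ be its lower and upper vertices. Let $H^\infty(U)$ be the algebra of bounded holomorphic functions on $U$ which are real on the real axis. For $\theta>0$ define

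$$R_\theta\phi(z)=\frac1{i\sqrt{2\pi\theta}}\int_{w_-}^{w_+}e^{(w-z)^2/(2\theta)}\phi(w)\,dw .$$

LEMMA 2. *For $\phi\in H^\infty(U)$ we have $R_\theta\phi\in H^\infty(U)$ and*

$$\partial_\theta R_\theta\phi=-\tfrac12(R_\theta\phi)'',\qquad\|R_\theta\phi\|_\infty\le K\|\phi\|_\infty,\qquad\|(R_\theta\phi)'\|_\infty\le K\theta^{-1/2}\|\phi\|_\infty .$$

*Moreover, $R_\theta\phi\to\phi$ pointwise in $U$ as $\theta\to0$.*

PROOF. The kernel solves the differential equation, and reflection of the contour shows that $R_\theta\phi$ is real on the real axis. For $z\in U$, deform the contour into the segments from $w_-$ to $z$ and from $z$ to $w_+$. This is allowed because $\phi$ is bounded. On these segments $|\operatorname{Im}(w-z)|\ge c|\operatorname{Re}(w-z)|$, so

$$\operatorname{Re}(w-z)^2\le-\frac{c^2-1}{c^2+1}|w-z|^2 .$$

This gives the first bound. Differentiating the kernel before deforming gives the second. Finally, substitute $w=z+\sqrt\theta\,u$. By dominated convergence and rotation of the Gaussian integral, each segment contributes $\phi(z)/2$ in the limit. □

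We next recall standard facts on the model with local variance $\ell$. Its equation has a pathwise unique strong solution by the Yamada–Watanabe theorem. The solution is a limit in probability of Euler schemes [Gyöngy and Krylov (1996)]. It is therefore measurable in $\ell$, and may be started at a stopping time with a coefficient known at that time. It has a continuous and strictly positive transition density [Friedman (1964), Chapters 1 and 2].

Let $\Pi^\ell_t(k,T)$ be the call price in this model started from $(t,S_t)$, and put $\mathcal D=\partial_k^2-\partial_k$. Then $\Pi^\ell_t$ is continuous in the starting point, and $\mathcal D\Pi_t^\ell>0$ for $T>t$. It is the unique bounded classical solution of the equation of Dupire (1994),

$$\partial_T\Pi=\tfrac12\ell\,\mathcal D\Pi,\qquad\Pi(k,t)=(S_t-e^k)^+ .$$

Let $\|\cdot\|_{1/2}$ be the Hölder norm with exponents $1/2$ in $k$ and $1/4$ in $T$. Let $\|f\|_{5/2,D}$ be the sum of these norms of $f,\partial_kf,\partial_k^2f,\partial_Tf$ on a compact rectangle $D$.

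LEMMA 3. *Let $|X_t|\le\delta$ and $D\subset\{T\ge t+\Delta\}$ with $\Delta>0$. Then $\|\Pi_t^\ell\|_{5/2,D}\le K$, where $K$ depends on $\ell$ only through its bounds and Hölder norm. If $\|\ell-\sigma_0^2\|_{1/2}\le\sigma_0^2/2$, then*

$$\|\Pi^\ell_t-\Pi_t^{\sigma_0^2}\|_{5/2,D}\le K\|\ell-\sigma_0^2\|_{1/2}.$$

PROOF. The first claim is the interior Schauder estimate [Friedman (1964), Chapter 3]. The difference in the second claim solves Dupire's equation with zero initial value and source $\frac12(\ell-\sigma_0^2)\mathcal D\Pi_t^{\sigma_0^2}$. The source is bounded by $K\|\ell-\sigma_0^2\|_\infty(T-t)^{-1/2}$. The maximum principle bounds the difference uniformly on bounded time intervals, and the interior Schauder estimate gives the result. □

PROOF OF THEOREM 2. We begin with (i). Choose $\iota>0$ and $c>1$ such that $\gamma$ is holomorphic near the closure of $U=\Diamond_c(I_{2\delta+2\iota})$. Choose an integer $n$ with $\Delta=H/n\le\tau_0/3$, and put $\mathcal T=[0,H+\tau_1+1]$. We may assume $\varepsilon\le1$.

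*Step 1: solving the drift condition for a given spot variance.* Let $\mathcal B$ be the Banach algebra of $C^2$ maps from $\mathcal T$ to $H^\infty(U)$, and write $\|F\|_*=\|F\|_{\mathcal B}+\|F'\|_{\mathcal B}$. Define

$$M_t(T)=\int_0^t\Lambda(T-s)\,dN_s=\Lambda(T-t)N_t+\int_0^t\dot\Lambda(T-s)N_s\,ds .$$

Its $C^2(\mathcal T)$ norm is at most $K\varepsilon$. Suppose that $a$ is progressively measurable with $|a_s-\sigma_0^2|\le e\le\sigma_0^2/2$. We look for a field

$$\hat Y_t^T=Y_0^T+\gamma^\top M_t(T)+F_t(T),\qquad Y_0^T=\log\sigma_0 .$$

Put

$$g_s(F_s)=-\tfrac12a_s(Y_0^T+\gamma^\top M_s(T))''+G,$$

where (2) is evaluated at

$$Y=\hat Y_s^T,\qquad v=(\sqrt{a_s},0,\dots,0),\qquad\eta=\Theta_s^\top\Lambda(T-s)^\top\gamma,\qquad\tau=\psi(T-s).$$

Here $\psi$ is smooth and positive on $\mathbb R$, with $\psi(\tau)=\tau$ for $\tau\ge\Delta$. For complex vectors, $|\cdot|^2$ in (2) is read as the sum of squares. We solve, path by path,

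$$F_t=\int_0^tR_{V_t-V_s}\,g_s(F_s)\,ds .\tag{9}$$

The function $G$ is a polynomial in $x,Y',e^{\pm2Y},v,\eta,\eta'$, of degree at most two in $(\eta,\eta')$. It does not contain $Y''$. Hence, for $\|F\|_*,\|\tilde F\|_*\le1$,

$$\|g_s(F)\|_{\mathcal B}\le K(1+|\Theta_s|^2),\qquad\|g_s(F)-g_s(\tilde F)\|_{\mathcal B}\le K(1+|\Theta_s|^2)\|F-\tilde F\|_* .\tag{10}$$

Furthermore, $G=0$ when $Y\equiv\log\sigma_0$, $a=\sigma_0^2$ and $\eta=0$. Therefore

$$\|g_s(0)\|_{\mathcal B}\le K(e+\varepsilon+|\Theta_s|+|\Theta_s|^2).$$

Lemma 2 gives $\|R_{V_t-V_s}g\|_*\le K(t-s)^{-1/2}\|g\|_{\mathcal B}$. By Hölder's inequality, for $\nu\ge0$,

$$\int_0^t\frac{e^{-\nu(t-s)}}{\sqrt{t-s}}(1+|\Theta_s|^2)\,ds\le K\Big(\int_0^Hs^{-3/4}e^{-3\nu s/2}\,ds\Big)^{2/3}.\tag{11}$$

Use the norm $\sup_te^{-\nu t}\|F_t\|_*$ on continuous paths. For a large fixed $\nu$, the right side of (9) has Lipschitz constant at most $1/2$ on the ball of radius $e^{-\nu H}$. The image of $0$ has norm at most $K(e+\varepsilon)$. If $e+\varepsilon$ is small, (9) thus has a unique solution in this ball, and

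$$\sup_t\|F_t\|_*\le K(e+\varepsilon).\tag{12}$$

Picard iteration shows that $F_t$ is a measurable function of $(a_s,\Theta_s,N_s)_{s\le t}$. The construction can therefore be continued as $a$ is revealed.

By Lemma 2,

$$R_{V_t-V_s}g=g-\frac12\int_s^ta_u(R_{V_u-V_s}g)''\,du .$$

On compact subsets of $U$, Cauchy's estimate bounds the integrand by $K\|g\|_{\mathcal B}$. Fubini's theorem then gives

$$\partial_tF=-\tfrac12aF''+g .\tag{13}$$

So $\hat Y^T$ is regular on compact real subintervals of $U$, and satisfies (3) while $T-t\ge\Delta$. Suppose that $dS=S\sqrt a\,dW^1$. By Lemma 1,

$$\hat C_t(k,T)=S_t\,b(k-X_t,T-t,\hat Y_t^T(k-X_t))$$

is then a driftless Itô process for $k\in I_{\delta+\iota}$ and $t\le\zeta\wedge(T-\Delta)$.

*Step 2: constructing the stock and the remaining prices.* For $0\le j\le n$ put $t_j=j\Delta$ and

$$D_j=I_{\delta+\iota(1-j/n)}\times[t_j+2\Delta,\ H+\tau_1+1-j/n].$$

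Let $\chi_j$ be smooth, with values in $[0,1]$, equal to one on $D_{j+1}$ and supported in the interior of $D_j$. For $t_j\le t\le t_{j+1}\wedge\zeta$, we have $T-t\ge\Delta$ on $D_j$. At these times every option in the window $I\times J$ belongs to $D_{j+1}$.

We proceed by induction. On $\{\zeta>t_j\}$, suppose that $S$ and $C$ have been defined up to $t_j$, and that for a constant $K_j$:

(a) $|a_s-\sigma_0^2|\le K_j\varepsilon$ for $s<t_j$;

(b) $C_{t_j}=\Pi_{t_j}^{\ell_j}$ for an $\mathcal F_{t_j}$-measurable $\ell_j$ with $\|\ell_j-\sigma_0^2\|_{1/2}\le K_j\varepsilon$;

(c) $C_{t_j}=\hat C_{t_j}$ on $D_j$.

For $j=0$ take $\ell_0=\sigma_0^2$. Let $S$ follow the local variance $\ell_j$ until $t^*=t_{j+1}\wedge\zeta$. This extends $a$, and hence $\hat C$, up to $t^*$. For all $k$ and $T\ge t$ define

$$C_t=(1-\chi_j)\Pi_t^{\ell_j}+\chi_j\hat C_t,\qquad t_j\le t\le t^* .\tag{14}$$

By (b) and (c) there is no jump at $t_j$. Since $\chi_j$ does not depend on $t$, each $C(k,T)$ is driftless. Lemma 3 and (12) give

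$$\|C_{t^*}-\Pi_{t^*}^{\sigma_0^2}\|_{5/2,D_j}\le K(K_j+1)\varepsilon .$$

On $D_j$, the function $\mathcal D\Pi_{t^*}^{\sigma_0^2}$ has a nonrandom positive lower bound. For small $\varepsilon$ we may therefore define

$$\ell_{j+1}=\frac{2\,\partial_TC_{t^*}}{\mathcal DC_{t^*}}\ \text{ on }D_j,\qquad\ell_{j+1}=\ell_j\ \text{ off the support of }\chi_j .\tag{15}$$

The two definitions agree on the overlap, and $\|\ell_{j+1}-\sigma_0^2\|_{1/2}\le K_{j+1}\varepsilon$ for a constant $K_{j+1}\ge K_j$. Uniqueness for Dupire's equation gives $C_{t^*}=\Pi_{t^*}^{\ell_{j+1}}$. On $\{\zeta>t_{j+1}\}$ this restores (a)–(c). There are only $n$ steps, so one choice of $\varepsilon$ serves for all of them.

From time $\zeta$ onward, let $S$ follow the last local variance $\ell$ given by (15), and put $C_t=\Pi_t^\ell$. As $a$ is bounded, $S$ is a martingale. Each $C(k,T)$ is a continuous local martingale with $0\le C\le S$, and hence a martingale. The cutoffs vanish near $T=t$, so $C_T(k,T)=(S_T-e^k)^+$. The prices are thus the required conditional expectations.

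On the window $C=\hat C$, so $Y=\hat Y$ and (5) holds. Finally, the formula for $M$, together with (13) and the $C^2$ dependence on $T$, shows that $\hat Y_t^{t+\tau}-\gamma^\top\Lambda(\tau)N_t$ is absolutely continuous in $t$. This proves (i).

*Step 3: assertion* (ii). Choose $\iota<\tau_0/3$ and $c>1$ such that the assumptions hold near the closure of $U=\Diamond_c(I_{4\iota})$ for $T\in\mathcal T=[\tau_0-\iota,\tau_1+2\iota]$. Let $H,\delta\le\iota$, put $\Delta=\iota$, and take

$$D_0=I_{2\iota}\times\mathcal T,\qquad D_1=I_\iota\times[\tau_0,\tau_1+\iota].$$

Let $S$ follow $\ell_0$ until $\zeta$, and use (9) with the given $Y_0^T$. The bounds (10) remain valid, and (11) with $\nu=0$ is $O(H^{1/6})$. For small $H$ we obtain a contraction of the unit ball, with $\|F_t\|_*\le KH^{1/6}$.

Define $C$ by (14) with $j=0$ and $t^*=\zeta$. Both $\hat C_t$ and $\Pi_t^{\ell_0}$ are bounded in $\|\cdot\|_{5/2,D_0}$. As $H,\delta,\varepsilon\to0$, both converge to $C_0$ on $D_0$, uniformly over paths and over $t\le\zeta$. By the Arzelà–Ascoli theorem, the derivatives $\partial_k,\partial_k^2,\partial_T$ converge uniformly too. Since $\partial_TC_0$ and $\mathcal DC_0$ are positive on $D_0$, formula (15) defines a local variance with nonrandom bounds once $H,\delta,\varepsilon$ are small. Conclude as in Step 2. □

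PROOF OF THEOREM 3. Drop the superscript $T$ and put

$$q_t(x)=e^{-x/2-V_t/8}\,b(x,T-t,Y_t(x)),\qquad\mathcal V_t(x)=e^{-x/2-V_t/8}\,b_y(x,T-t,Y_t(x)).$$

The field $q$ is regular, with diffusion coefficient $h=\mathcal V\,\Sigma^\top\gamma$. Both $q$ and $h$ are bounded, because $0\le b\le1$ and $\varsigma\varphi(d_+)$ is bounded for $x\in I$ and $\varsigma>0$. We have

$$C_t(k,T)=e^{k/2+X_t/2+V_t/8}\,q_t(k-X_t).$$

This process is driftless, so the Itô–Wentzell formula yields

$$dq=(-\tfrac12aq''+v\cdot h'-\tfrac12v\cdot h)\,dt+h\cdot dW .$$

*Step 1: removing the band.* Let $f(x)=\cos(\pi x/(2\delta))$, and define

$$\vartheta=\frac v2+\frac{a\,f'(X)}{f(X)}\,\frac{v^\perp}{|v^\perp|^2},\qquad\tilde W=W-\int\vartheta\,dt .$$

Up to $\zeta_n=H\wedge\inf\{t:f(X_t)\le1/n\}$, the process $\vartheta$ is bounded. It defines a Girsanov measure $Q_n$, under which $dX=a(f'/f)(X)\,dt+v\cdot d\tilde W$ until $\zeta_n$. Consequently $e^{-\pi^2V/(8\delta^2)}/f(X)$, stopped at $\zeta_n$, is a $Q_n$-martingale. It follows that $Q_n(\zeta_n<H)\le K/n$.

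The later measures agree with $Q_n$ on $\{\zeta_n=H\}$. Hence $Q_n$ converges in total variation to a probability $\tilde Q\ll Q$. Under $\tilde Q$ we have $\zeta=H$, and $\tilde W$ is a Brownian motion on $[0,H]$. Since $h\cdot v^\perp=0$,

$$dq=(-\tfrac12aq''+v^\parallel\cdot h')\,dt+h\cdot d\tilde W .\tag{16}$$

From now on we work under $\tilde Q$. Put $B_t=\int_0^tv^\parallel\cdot d\tilde W$, $\theta_t=\int_0^t|v^\perp|^2ds$ and $c=\sqrt{1-\rho^2}$.

*Step 2: prices are holomorphic.* Let $\chi$ be smooth, supported in the interior of $I$, and equal to one on an interval $I^0$. Fix $t\le H/2$, $z\in\mathbb C$ and $0<\epsilon\le1$. For $s\ge t$ define

$$p_s(u)=(2\pi\bar\theta_s)^{-1/2}\exp\Big\{-\frac{(u-z+\bar B_s)^2}{2\bar\theta_s}\Big\},\qquad\bar\theta_s=\epsilon+\theta_s-\theta_t,\quad\bar B_s=B_s-B_t .$$

Then $dp=\frac12ap''\,ds+p'\,dB$. Apply the product rule and (16) to $\int\chi pq\,du$, and integrate by parts. The resulting local martingale is bounded for fixed $\epsilon$ and $z$. Therefore

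$$\int\chi p_tq_t\,du=\tilde{\mathrm E}\Big[\int\chi p_Hq_H\,du+\int_t^H\!\!\int\{a(\chi'p'+\tfrac12\chi''p)q+\chi'p\,v\cdot h\}\,du\,ds\ \Big|\ \mathcal F_t\Big].\tag{17}$$

We bound the right side uniformly in $\epsilon$, for $z$ in a compact subset of $\Diamond_c(I^0)$. The first term is bounded because $\theta_H-\theta_t$ is bounded away from zero.

In the second term, $u$ lies outside the interior of $I^0$. Thus $r=u-\operatorname{Re}z$ satisfies $c^2r^2-(\operatorname{Im}z)^2\ge2c_0$ for some $c_0>0$. Use $\theta=\bar\theta_s$ as time variable, noting that $ds\le K\,d\theta$. Consider the stopping time at which $\bar\theta$ reaches $\theta$, capped at $H$. At this time $\langle\bar B\rangle\le\rho^2\theta/c^2$. The inequality

$$(r+\bar B)^2\ge2c^2r(r+\bar B)-c^4r^2$$

and the exponential supermartingale give

$$\tilde{\mathrm E}\big[e^{-(r+\bar B)^2/(2\theta)}\mid\mathcal F_t\big]\le\exp\Big\{\frac{(-2c^2+c^4+c^2\rho^2)r^2}{2\theta}\Big\}=e^{-c^2r^2/(2\theta)} .$$

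The contribution of $|p|$ at level $\theta$ is thus at most $(2\pi\theta)^{-1/2}e^{-c_0/\theta}$, which is bounded. Since $p'=-\partial_zp$, Cauchy's formula bounds the contribution of $|p'|$ as well.

The left side of (17) is entire in $z$, and tends to $q_t(z)$ for $z$ in the interior of $I^0$ as $\epsilon\to0$. Apply the bound for countable dense sets of $z,\epsilon,t$, use Vitali's theorem, and let $I^0$ increase to the interior of $I$. We find that a.s. all $q_t$, $t\le H/2$, extend holomorphically to $\Diamond_c(I)$. On compact subsets the extensions have nonrandom bounds and depend continuously on $t$.

*Step 3: the diffusion coefficient is holomorphic.* Let $O$ be a concentric rhombus with closure in $\Diamond_c(I)$. Stop at a positive stopping time, at most $H/2$, before $O-B_t$ leaves a fixed compact subset of $\Diamond_c(I)$. Define

$$\mathcal M_t(z)=q_t(z-B_t)+\frac12\int_0^tq_s''(z-B_s)\,d\theta_s,\qquad z\in O .$$

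For real $z$, (16) and the Itô–Wentzell formula give

$$d\mathcal M_t(z)=(h_t-q_t'v_t^\parallel)(z-B_t)\cdot d\tilde W_t .$$

Since $\mathcal M$ is bounded and holomorphic, the identity theorem extends the martingale property to all $z\in O$. So $\mathcal M$ is a bounded martingale in the Hilbert space of square integrable holomorphic functions on $O$.

Apply the Kunita–Watanabe inequality to the coordinates of $\mathcal M$ in an orthonormal basis. It shows that the covariation of $\mathcal M$ with each component of $\int\Sigma\,d\tilde W$ has a time density with values in this Hilbert space. Point evaluations are continuous, so at real $z$ the vector of these densities equals

$$(\mathcal V_t\Sigma_t\Sigma_t^\top\gamma-q_t'\Sigma_tv_t)(z-B_t).$$

The second term is holomorphic, and $\Sigma_t\Sigma_t^\top$ is invertible for small $t$. Hence there are a path and a sequence $t\downarrow0$ along which $\mathcal V_t\gamma$ extends holomorphically to $O-B_t$.

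*Step 4: division by $\mathcal V_t$.* The function $b(z,\tau,y)$ is entire in $(z,y)$, and $b_y=\varsigma\varphi(d_+)$ has no complex zeros. By Step 2 and the implicit function theorem, $Y_t$ and $\mathcal V_t>0$ are real analytic in the interior of $I$. Since $O$ is arbitrary and $B_t\to0$, so is $\gamma$.

Now let $Y_0$ be holomorphic in $\Diamond_c(I)$. By Step 2 and the identity theorem,

$$e^{z/2+V_t/8}q_t(z)\to b(z,T,Y_0(z))\qquad\text{as }t\downarrow0,$$

uniformly on the closure of $O$. For small $t$, the holomorphic implicit function theorem gives a unique solution $y(z)$ close to $Y_0(z)$ of

$$b(z,T-t,y(z))=e^{z/2+V_t/8}q_t(z),\qquad z\in O .$$

It is holomorphic and agrees with $Y_t$ on the real axis. Thus $\mathcal V_t$ has a holomorphic extension to $O$ without zeros. By Step 3, $\gamma$ extends holomorphically to $O\cap(O-B_t)$. Let $t\downarrow0$, and then let $O$ increase to $\Diamond_c(I)$. □

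PROOF OF COROLLARY 2. Let $I^0$ be a compact subinterval of the interior of $I$. For small $\delta$, the closure of $\Diamond_1(I^0_{2\delta})$ lies in $\Diamond_1(I)$. Sufficiency follows from Theorem 2(i).

For necessity, let $\Lambda$ be the identity and $H=\tau_1-\tau_0$. Let $N$ be $(W^2,\dots,W^{L+1})$, stopped at a positive time so that $\|N\|_H\le\varepsilon$. Theorem 3 applies with $T=\tau_1$, $\rho=0$ and a constant initial curve. It extends $\gamma$ to each $\Diamond_1(I^0)$, and these squares exhaust $\Diamond_1(I)$. □
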